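# A Short Proof of the Likelihood Identity for Distributed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

When dynamical units interact through hidden states, the likelihood of a proposed coupling graph involves variables that are never measured. Cliff, Prokopenko and Fitch used two delay embedding theorems to express this likelihood through conditional entropies of delay vectors. We prove their identity with no embedding theorem, by showing that every entropy in it is zero. For generic data this follows from a one-paragraph perturbation argument, valid for all embedding dimensions and all candidate graphs. A count of equations and unknowns then covers every initial state, once the delay vectors are long enough. The dynamics need not be invertible. We also show that the identity, which is stated for exact observations, can fail after discretisation.

## 1 Introduction

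Networks of nonlinear units are usually studied through sensors that reveal only part of each unit's state. To recover the coupling between units, one scores each candidate directed acyclic graph (DAG) by a penalised log-likelihood. The obstacle is that the couplings act between hidden variables.

Cliff, Prokopenko and Fitch [1] addressed this problem for synchronous graph dynamical systems (GDSs). Their main result [1, Theorem 1] concerns noise-free dynamics and observations, under the genericity assumptions of embedding theory. It writes the log-likelihood as a difference of conditional entropies of delay vectors. Their proof obtains local prediction maps from one embedding theorem and a global inverse from another. It combines these into a quotient formula for the transition distribution, and then averages logarithms.

In this paper we use the fact that the distributions in the identity are fitted to a finite record of one trajectory. The entropies therefore depend only on which recorded values coincide. Generically none do, and the identity follows at once (Theorem 1). On exceptional trajectories it is enough to count the coincidences (Theorem 2). We need no inverse of a delay map, no quotient formula, and no hypothesis on periodic points or eigenvalues.

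The statement in [1] leaves the embedding dimensions and the quantifier on initial states implicit. We make them explicit, and show by example that the combinations excluded from our theorems can fail. The same applies to discretised data, which [1] proposes to use in practice. For such data the identity is false in general, although the resulting score remains a valid penalised likelihood for the observed symbols (Theorem 3).

## 2 Related Work

The proof in [1] rests on two extensions of Takens' theorem [2]: the embedding theory for forced systems of Stark and coauthors [3, 4], and the multivariate theorem of Deyle and Sugihara [5]. A sequel [6] reuses the quotient formula to compute a Kullback–Leibler divergence. We know of no other proof of the identity.

For fully observed networks, the link between maximised likelihood and empirical entropy is standard [7]. Barnett and Bossomaier [8] identified the empirical form of Schreiber's transfer entropy [9] with a log-likelihood ratio. Section 5.3 is their calculation, applied at each vertex.

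On the dynamical side, Joly [10] proved generic results on observing a continuous-time network from one cell. Takens [11] treated non-invertible maps. Barański, Gutman and Śpiewak [12, 13] showed that about half the usual number of delays suffices if null sets are ignored. We obtain a similar saving by comparing only points of the same trajectory. Our Lemma 2 is an elementary instance of the multijet transversality argument [14, Ch. II]. Its form as an inequality on finite sets is borrowed from the Schanuel-type counting of Hrushovski and Zilber (see [15]). We prove it directly, and none of the results in this section is assumed below.

## 3 Background

### 3.1 Generic properties

A property is *generic* if it holds on a countable intersection of open dense sets. In the spaces of $C^r$ maps used here, such an intersection is dense by Baire's theorem. Apart from bump functions, we need one further fact, and only in Section 5.2: a $C^1$ map from a $q$-dimensional manifold to $\mathbb R^e$, with $e>q$, has an image of measure zero.

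### 3.2 Information theoretic measures

Let $(a_n)$ and $(b_n)$ be sequences indexed by $N$ sample times, with empirical distribution $p_D$. Their conditional entropy is
$$H(A_n\mid B_n)=-\frac1N\sum_n\log_2 p_D(a_n\mid b_n).$$
Only finitely many values occur, so the sequences may take values in any set.

We say that $b_n$ *determines* $a_n$ if $b_n=b_m$ implies $a_n=a_m$. In that case each conditional probability above equals one, and remains so under further conditioning. Thus, for any sequence $(c_n)$,
$$b_n\text{ determines }a_n\quad\Longrightarrow\quad H(A_n\mid B_n,C_n)=0.\tag{1}$$
A sequence with no repeated value determines every other sequence.

## 4 Representing the network and its likelihood

We use the noise-free model of [1, Theorem 1], on compact manifolds as in the embedding theorems invoked there. Fix $1\le r\le\infty$.

**Definition 1 (Synchronous GDS).** Let $G$ be a DAG on $\{1,\dots,M\}$ with parent sets $\Pi_G(i)$. Vertex $i$ carries a compact smooth manifold $\mathcal M^i$, without boundary and of dimension $d^i\ge1$. A *system* is a collection of $C^r$ maps
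$$f^i:\mathcal M^i\times\prod_{p\in\Pi_G(i)}\mathcal M^p\to\mathcal M^i,\qquad \psi^i:\mathcal M^i\to\mathbb R.$$
An initial state $\boldsymbol x_0\in\mathcal M=\prod_i\mathcal M^i$ generates *inputs*, *states* and *observations* by
$$u^i_n=\big\langle x^i_n,\langle x^p_n\rangle_{p\in\Pi_G(i)}\big\rangle,\qquad x^i_{n+1}=f^i(u^i_n),\qquad y^i_n=\psi^i(x^i_n).\tag{2}$$

Put $d=\sum_i d^i$, and give the space of systems the $C^r$ topology. The systems whose global map is a diffeomorphism form an open subset, so our generic statements also hold within that class.

For embedding dimensions $\kappa^i\ge1$ and delays $\tau^i\ge1$, write
$$w^i_n=y^{i,(\kappa^i)}_n=\big\langle y^i_n,\,y^i_{n-\tau^i},\,\dots,\,y^i_{n-(\kappa^i-1)\tau^i}\big\rangle .$$
The sample times are $n=L,\dots,L+N-1$, where $L=\max_i(\kappa^i-1)\tau^i$, and the dataset is $D=(\boldsymbol y_0,\dots,\boldsymbol y_{L+N})$.

A candidate graph $\Gamma$ defines a dynamic Bayesian network with one transition table and one observation table for each vertex. As in [1], fitting multinomial tables to the trajectory gives the log-likelihood
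$$\ell(\hat\Theta_\Gamma:D)=-N\sum_{i=1}^M\Big[H\big(X^i_{n+1}\mid X^i_n,\langle X^p_n\rangle_{p\in\Pi_\Gamma(i)}\big)+H\big(Y^i_{n+1}\mid X^i_{n+1}\big)\Big].\tag{3}$$
(This expression is printed in [1] with the opposite overall sign. None of our conclusions about the identity depends on that sign.) The main theorem of [1] is the case $\Gamma=G$ of
$$\ell(\hat\Theta_\Gamma:D)=N\,H\big(\boldsymbol X_n\mid\langle W^i_n\rangle_i\big)-N\sum_{i=1}^M H\big(Y^i_{n+1}\mid W^i_n,\langle W^p_n\rangle_{p\in\Pi_\Gamma(i)}\big).\tag{4}$$

## 5 Scoring synchronous GDSs without embedding theorems

We first prove (4) for generic data (Section 5.1), and then for every initial state (Section 5.2). Next we recover the score and its relation to information transfer (Section 5.3). We end with the limits of the identity (Section 5.4).

### 5.1 Deriving the identity

**Lemma 1.** *For a generic system and every $T$, there is an open dense set of initial states for which $y^i_0,\dots,y^i_T$ are distinct at each vertex $i$.*

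*Proof.* Distinctness is an open condition on the system and the initial state. Fix $\boldsymbol x_0$ and $T$. Suppose that $x^i_0,\dots,x^i_n$ are distinct at each vertex, as is true for $n=0$. Then $u^i_n$ differs from all earlier inputs of $f^i$. An arbitrarily small change of each $f^i$ near $u^i_n$ therefore leaves $\boldsymbol x_0,\dots,\boldsymbol x_n$ unchanged and moves $x^i_{n+1}$ off the finite set $\{x^i_0,\dots,x^i_n\}$. After $T$ such steps the states at each vertex are distinct, and a small change of $\psi^i$ separates their observations. So the systems that work for $(\boldsymbol x_0,T)$ form an open dense set. Intersect these sets over all $T$ and a countable dense set of initial states. ∎

**Theorem 1.** *Identity (4) holds, and every entropy in (3) and (4) is zero, in each of the following cases.*

*(a) The system is generic; $\Gamma$, $N$, $\kappa^i$ and $\tau^i$ are arbitrary; and $\boldsymbol x_0$ lies in the open dense set of Lemma 1 for $T=L+N$.*

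*(b) The system and $\boldsymbol x_0$ are arbitrary, $\Gamma$ contains $G$, and*
$$w^i_n\text{ determines }u^i_n\text{ at every vertex }i.\tag{R}$$

*Proof.* (a) At each vertex the observations are distinct, and hence so are the states and the delay vectors. Every entropy in (3) and (4) is conditioned on one of these sequences, so it vanishes by (1).

(b) By (2), $u^i_n$ determines $x^i_{n+1}$, which determines $y^i_{n+1}$. So the entropies in (3) vanish. By (R), $w^i_n$ determines both $x^i_n$ and $y^i_{n+1}=\psi^i(f^i(u^i_n))$. So the entropies on the right of (4) vanish too. ∎

Part (a) includes every choice with $\sum_i\kappa^i=2d+1$, the value used in [1, Lemma 2]. Part (b) includes every case reached by the argument of [1]. That argument begins by asserting that $w^i_n$ is the image of $u^i_n$ under an embedding [1, proof of Lemma 1], which implies (R). We now prove (R) directly.

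### 5.2 Covering every initial state

The next lemma says that no finite configuration of points in a generic system satisfies more equations than it has coordinates.

**Lemma 2.** *A generic system has the following property. If $S^i\subset\mathcal M^i$ and $I^i\subset S^i\times\prod_{p\in\Pi_G(i)}S^p$ are finite sets with $f^i(I^i)\subset S^i$, then*
$$\sum_i\Big(d^i|I^i|+|S^i|-|\psi^i(S^i)|\Big)\le\sum_i d^i|S^i|.\tag{5}$$

*Proof.* Call the left side $e$ and the right side $q$. Label the points of each $S^i$. Together they form a point of the $q$-dimensional manifold $Q$ of labelled configurations of distinct points. They satisfy two kinds of equation:

- $f^i(u)=v$ for each $u\in I^i$, with the appropriate $v\in S^i$;
- $\psi^i(u)=\psi^i(v)$, where $v$ is a chosen representative of a level set of $\psi^i$ in $S^i$, and $u$ is any other point of that level set.

These amount to $e$ scalar equations. There are only countably many such lists of equations between labels, so fix one with $e>q$. Cover $Q$ by countably many products $K$ of closed coordinate balls, in which distinct labels at a vertex have disjoint balls. It suffices to show that the systems with no solution in a given $K$ form an open dense set. Openness follows from the compactness of $K$.

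For density, give each equation its own small parameter $c$. For an equation $\psi^i(u)=\psi^i(v)$, add $\beta c$ to $\psi^i$, where the bump function $\beta$ is one on the ball of $u$ and zero on the other balls. In terms of the original map, the equation becomes
$$c=\psi^i(v)-\psi^i(u).$$

For an equation $f^i(u)=v$, take a chart containing the ball of $v$. Let $\gamma$ be a bump function, compactly supported in the chart and equal to one near that ball. Distinct input tuples $u$ range over disjoint compact sets, so we can choose bump functions $\beta$ equal to one on these sets and with disjoint supports. Wherever $f^i(z)$ lies in the chart, replace it by $f^i(z)+\beta(z)\gamma(f^i(z))c$, with $c\in\mathbb R^{d^i}$. For small $c$, a solution in $K$ has $f^i(u)$ close to $v$. Hence $\gamma(f^i(u))=1$ and
$$c=v-f^i(u).$$

A solution in $K$ thus forces the full parameter vector in $\mathbb R^e$ into the image of a fixed $C^1$ map on an open subset of $Q$. Since $e>q$, this image has measure zero, and arbitrarily small parameters avoid it. ∎

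Let $A(i)$ consist of $i$ and its ancestors, and put $\delta^i=\sum_{j\in A(i)}d^j\le d$.

**Theorem 2.** *For a generic system, if $\kappa^i>\delta^i$ for all $i$, then (R) holds on every trajectory. Hence (4) holds with $\Gamma=G$ for every initial state, every $N$ and all delays $\tau^i$.*

*Proof.* Take a system satisfying Lemma 2 and any infinite forward trajectory. Let $\#u^j\ge\#x^j\ge\#y^j$ be the numbers of distinct inputs, states and observations of vertex $j$ at times $0\le n<T$. Put $\epsilon^j=1$ if $x^j_T$ differs from all earlier states of $j$, and $\epsilon^j=0$ otherwise.

Let $B$ be a set of vertices closed under taking parents. For $j\in B$ take $S^j=\{x^j_0,\dots,x^j_T\}$ and $I^j=\{u^j_0,\dots,u^j_{T-1}\}$, and take empty sets elsewhere. Then $|S^j|=\#x^j+\epsilon^j$ and $|\psi^j(S^j)|\le\#y^j+\epsilon^j$, so (5) gives
$$\sum_{j\in B}(\#u^j-\#y^j)\le\sum_{j\in B}\Big[d^j(\#u^j-\#x^j)+\#x^j-\#y^j\Big]\le\sum_{j\in B}d^j\epsilon^j.\tag{6}$$

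Call a vertex *finite* if it visits finitely many states. If all vertices of $B$ are finite, the right side of (6) is zero for all large $T$, and so $\#u^j=\#y^j$ for $j\in B$. Since $y^j_n$ is a function of $u^j_n$, it follows that
$$y^j_n\text{ determines }u^j_n\quad\text{for all }j\in B.\tag{7}$$
This proves (R) at $i$ when every vertex of $A(i)$ is finite.

Otherwise, since $G$ is acyclic, some $k\in A(i)$ is not finite but has only finite ancestors. Suppose that $u^k_n=u^k_m$. Each parent $p$ of $k$ then has $y^p_n=y^p_m$, and so $u^p_n=u^p_m$ by (7) applied to the ancestors of $k$. Hence $u^k_{n+1}=u^k_{m+1}$. If $n\ne m$, the inputs of $k$ are eventually periodic and $k$ is finite, a contradiction. Thus $\#u^k=T$.

Every edge $p\to j$ has $\#u^j\ge\#x^p\ge\#y^p$. Telescoping along a directed path $P$ from $k$ to $i$, and using (6) with $B=A(i)$, gives
$$T-\#y^i\le\sum_{j\in P}(\#u^j-\#y^j)\le\delta^i.$$
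As $T$ is arbitrary, at most $\delta^i$ terms of the sequence $(y^i_n)$ repeat an earlier term. An equality $w^i_n=w^i_m$ with $m<n$ would supply $\kappa^i>\delta^i$ such terms. So the delay vectors of $i$ are all distinct, and (R) holds at $i$. Theorem 1(b) now gives (4). ∎

### 5.3 The score and information transfer

Suppose that vertex $i$ records symbols from an alphabet of size $|Y^i|$, for instance after discretisation. The *symbol model* for $\Gamma$ draws the $y^i_{n+1}$ independently given the past, each from a table $\theta^i$ with rows indexed by $v^i_n=\langle w^i_n,\langle w^p_n\rangle_{p\in\Pi_\Gamma(i)}\rangle$. We condition on the record up to time $L$. The following is the score of [1, Theorem 2].

**Theorem 3.** *For any record, the maximised log-likelihood of the symbol model, less a penalty $\lambda(N)$ for each parameter, is*
$$-N\sum_i H(Y^i_{n+1}\mid V^i_n)-\lambda(N)\sum_i(|Y^i|-1)\,|Y^i|^{\kappa^i}\prod_{p\in\Pi_\Gamma(i)}|Y^p|^{\kappa^p}.\tag{8}$$
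*If the symbols are the exact observations and Theorem 1 applies, the first term equals $\ell(\hat\Theta_\Gamma:D)$.*

*Proof.* The log-likelihood is $\sum_i\sum_n\log_2\theta^i(y^i_{n+1}\mid v^i_n)$. By Gibbs' inequality, each row that occurs is best fitted by its empirical frequencies, which gives the first term. Each possible value of $v^i_n$ contributes a row with $|Y^i|-1$ free entries, which gives the second. The last claim is (4), whose first entropy is zero. ∎

Subtracting the first term of (8) for the empty graph from the same term for $\Gamma$ leaves
$$N\sum_i\big[H(Y^i_{n+1}\mid W^i_n)-H(Y^i_{n+1}\mid V^i_n)\big].$$
By definition, this is $N$ times the sum of the collective transfer entropies from each parent set to its child.

### 5.4 Limits of the identity

Each failure below persists under perturbation of the system, so genericity cannot remove it. All states lie on the circle $\mathbb R/2\pi\mathbb Z$, all $\tau^i=1$, and $\alpha=\pi/5$.

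**Example 1 (short delay vectors require excluding some initial states).** Take two uncoupled rotations by $\alpha$, both observed through $\cos$. Let $(\kappa^1,\kappa^2)=(4,1)$, so that $\sum_i\kappa^i=2d+1$, and let $N=2$. If $x^1_L=0$ and $x^2_L=-\alpha/2$, then $y^1_L\ne y^1_{L+1}$ and $y^2_L=y^2_{L+1}\ne y^2_{L+2}$. For $\Gamma=G$, the left side of (4) is $0$ and the right side is $-2$. The difference $y^2_L-y^2_{L+1}$ changes sign as $x^2_0$ passes through this value, so every nearby system has such an initial state.

**Example 2 (so do candidates that omit an edge).** Let $x^1_{n+1}=x^1_n+\alpha$ and $x^2_{n+1}=x^2_n+\sin x^1_n$, with $N=2$ and $\kappa^1=\kappa^2=3$. If $x^1_L=0$, then $x^2_L=x^2_{L+1}\ne x^2_{L+2}$, so the empty graph has log-likelihood $-2$. Again a sign change gives such an initial state in every nearby system. For a generic nearby system, Theorem 2 gives (R), which makes the right side of (4) zero for every candidate graph.

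**Example 3 (discretised data).** Take one vertex rotating by $\alpha$, with $x_0=\alpha/2$, $\psi=\sin$ and $\kappa=3=2d+1$. The delay map is an embedding. Bin the states into the ten arcs $[k\alpha,(k+1)\alpha)$, keep only the sign of each observation, and let $N$ be a multiple of ten.

Each arc determines its own sign and the next arc, so the left side of (4) is zero. The signs repeat the pattern of five pluses followed by five minuses. Each of the two constant delay vectors occurs at three phases, one of which precedes a change of sign. The other four delay vectors occur at one phase each. Hence
$$H(X_n\mid W_n)=\tfrac35\log_2 3,\qquad H(Y_{n+1}\mid W_n)=\tfrac35\big(\log_2 3-\tfrac23\big).$$
The right side of (4) is $2N/5>0$, which is not the logarithm of any probability. For fixed $N$, small changes to the system and the initial state alter no symbol. Leaving the states unbinned can only increase the right side.

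Nor is the discrepancy a constant independent of the graph. Add an uncoupled second copy running one step ahead. Then (3) is zero for every candidate, while the edge $2\to1$ lowers $H(Y^1_{n+1}\mid V^1_n)$ from a positive value to zero.

## 6 Discussion and future work

We have proved the likelihood identity of [1] from the pattern of coincidences along a trajectory. An embedding theorem must separate all pairs of states and control tangent vectors, whereas an empirical entropy compares only points that were recorded. This is why elementary perturbations suffice. It is also why the argument covers non-invertible maps, a case left open in [1]. We do not claim that the delay maps of such systems are embeddings.

The proof also clarifies what the identity says. On generic exact data both sides vanish for every candidate graph, so the likelihood cannot distinguish between graphs. The entropies become informative after discretisation. There, (8) is a penalised likelihood for the observed symbols, but its first term need not agree with the hidden-state likelihood (3), even up to a constant. It would be useful to know how the bin width and the embedding dimensions should vary with $N$ for this score to recover $G$.
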